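Claude

*Autonomous unpublished manuscript*

*Research Article*

# Compact Groups of Isometries and Periodic Nonexpansive Semigroups without Common Fixed Points

Prompted by the small-time argument of He and Chen (2007), we prove that every infinite compact group acts continuously by isometries, with no common fixed point, on a bounded closed convex subset of a suitable Banach space. The circle gives a periodic nonexpansive semigroup for which $T(t)$ has a fixed point exactly when $t$ is rational. Together with a theorem of Nguyen Van Thé and Pestov, our result shows that the finite groups are the only Hausdorff topological groups that fix a point in every continuous isometric action on a nonempty closed convex subset of a Banach space.

## 1. Introduction and preliminaries

All Banach spaces below are real, and all topological groups are Hausdorff. The letter $C$ stands for a nonempty closed convex subset of a Banach space $X$. On a compact group, $dg$ and $|\cdot|$ refer to the normalized Haar measure. A *nonexpansive semigroup* on $C$ is a family $\{T(t):t\ge0\}$ of self-maps of $C$ such that

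1. $\|T(t)x-T(t)y\|\le\|x-y\|$;
2. $T(0)=I$ and $T(s+t)=T(s)T(t)$;
3. every orbit $t\mapsto T(t)x$ is continuous.

Its set of common fixed points is denoted by $F$. We call the semigroup *periodic* if $T(1)=I$. Each $T(t)$ is then a surjective isometry, and the semigroup is an action of the circle $\mathbb R/\mathbb Z$.

In Hilbert spaces, Shioji and Takahashi [1] approximated points of $F$ by
$$x_n=\alpha_nu+(1-\alpha_n)\frac1{t_n}\int_0^{t_n}T(s)x_n\,ds,\qquad t_n\to\infty. \tag{1.1}$$
In 2003, Suzuki [2] dispensed with the integral and used
$$x_n=\alpha_nu+(1-\alpha_n)T(t_n)x_n,\qquad t_n\to0,\quad \alpha_n/t_n\to0. \tag{1.2}$$
Xu [3] carried (1.2) over to uniformly convex spaces with a weakly continuous duality map. In 2007, He and Chen [4] proposed the same simplification for the CQ method of Nakajo and Takahashi [5]. Their argument, like Suzuki's, turns on the following fact. If a bounded sequence in a Hilbert space satisfies
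$$t_n\to0,\qquad \frac{\|T(t_n)x_n-x_n\|}{t_n}\to0, \tag{1.3}$$
then its weak cluster points belong to $F$. Saejung [6] observed that (1.3) is not justified for the iterates in [4], and he corrected the assumptions on $t_n$.

For a periodic semigroup, (1.3) is available in every Banach space in its strongest form, since $T(1/n)$ has an exact fixed point (see Theorem 2.7). All orbits are compact as well. Must $F$ then be nonempty? More generally, must a compact group of isometries of $C$ fix a point?

The answer is yes under various additional hypotheses.

- If the isometries are affine, the Haar mean of an orbit is fixed; compare Kakutani [7]. Affinity is automatic when $X$ is strictly convex, and also when $C$ has an interior point, by Mankiewicz [8].
- If $C$ is weakly compact, the method of Brodskii and Milman [9] and DeMarr [10] applies (see Remark 2.9).
- Navas [11] treated compact groups acting on Busemann spaces, and Basso [12] obtained fixed point theorems for isometries that preserve a conical system of geodesics.

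Fixed-point-free examples were given by Alspach [13] for one isometry, by Suzuki [14] for semigroups, and by Nguyen Van Thé and Pestov [15] for groups that are not precompact. These results do not cover compact groups, and we know of no published counterexample for such a group.

In this paper, we show that the answer is no for every infinite compact group $G$. For each $\varepsilon\in(0,1)$ we construct a Banach space, a closed convex subset $C$ of diameter at most $1$, and a continuous isometric action of $G$ on $C$ such that
$$\int_G\|gx-y\|\,dg\ge1-\varepsilon\qquad\text{for all }x,y\in C. \tag{1.4}$$
For the circle, no sequence in $C$ satisfies $\|T(t)x_n-x_n\|\to0$ for all $t$, whichever scheme produces it.

The idea is as follows. A nonaffine isometry carries the midpoint operation of $C$ to a second midpoint operation for the same metric. We therefore build a free metric space with one midpoint operation for each $g\in G$, in the spirit of the quantitative algebras of [16]. Its points are binary trees. Transforming one tree into another couples their leaves, somewhat as in the nested distance of [17]. A martingale argument shows that, for most $g$, a cheap transformation of $gA$ into $B$ rarely matches leaves with nearby labels.

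We use one definition and two known results.

*Definition 1.1.* A *continuous isometric action* of a topological group $G$ on $C$ is a jointly continuous action such that $\|gx-gy\|=\|x-y\|$ for all $g\in G$ and $x,y\in C$. The maps are defined only on $C$ and need not be affine.

**Lemma 1.2** [18]. *If $M$ is the sum of finitely many martingale differences $d_k$ with values in a Hilbert space, then* $\mathbb E\|M\|^4\le81\,\mathbb E\big(\sum_k\|d_k\|^2\big)^2$.

**Lemma 1.3** [15]. *A topological group that is not precompact acts continuously by affine isometries on some Banach space without a common fixed point.*

## 2. Main results

The first lemma is a midpoint version of an embedding theorem of Capraro and Fritz [19]. We prove it by the usual minimality argument for sandwich theorems.

**Lemma 2.1.** *Let $(Y,d)$ be a nonempty metric space with an operation $\circ$ such that*
$$a\circ a=a,\qquad a\circ b=b\circ a,\qquad (a\circ b)\circ(a'\circ b')=(a\circ a')\circ(b\circ b'),$$
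$$d(a\circ b,a'\circ b')\le\tfrac12d(a,a')+\tfrac12d(b,b'). \tag{2.1}$$
*Then there is an isometric embedding $J$ of $Y$ into a Banach space with $J(a\circ b)=\frac12(Ja+Jb)$.*

*Proof.* Call $u:Y\to\mathbb R$ convex if $2u(x\circ y)\le u(x)+u(y)$ for all $x,y$, and affine if equality always holds. Distance functions are convex by (2.1).

Fix $a,b\in Y$, and put $p(x)=d(x,b)$ and $q(x)=d(a,b)-d(x,a)$. Then $p$ and $-q$ are convex, and $q\le p$ with equality at $a$ and $b$. Zorn's lemma gives a minimal $u$ among the convex $1$-Lipschitz functions between $q$ and $p$. Set
$$u_1(x)=\inf_{y\in Y}\,[\,2u(x\circ y)-q(y)\,].$$
Convexity of $-q$ gives $u_1\ge q$, and the choice $y=b$ gives $u_1\le u$. The function $u_1$ is $1$-Lipschitz by (2.1) and convex by the third identity. Hence $u_1=u$.

It follows that, for fixed $x$, the function $u_2(y)=2u(x\circ y)-u(x)$ satisfies $q\le u_2\le u$. It is $1$-Lipschitz, and it is convex because $x\circ(y\circ y')=(x\circ y)\circ(x\circ y')$. Hence $u_2=u$. So $u$ is affine, and $u(a)-u(b)=d(a,b)$.

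Let $\mathcal A$ be the set of all affine $1$-Lipschitz functions, and fix $x_0\in Y$. The map $Jx=(u(x)-u(x_0))_{u\in\mathcal A}$ into $\ell_\infty(\mathcal A)$ has the required properties. □

From here through Theorem 2.6, fix an infinite compact group $G$ with identity $e$, and fix $\varepsilon\in(0,1)$.

Choose an integer $N_0\ge4/\varepsilon$ and put $\eta_1=2^{-N_0-2}\varepsilon$. Given $\eta_i$, $i\ge1$, choose $\tau_i\in(0,1)$, then a positive integer $N_i$, and then $\eta_{i+1}>0$, so that
$$(2^{i+1}\tau_i)^{1/4}\le\frac{\eta_i}{240},\qquad
\frac{2+2^{i+1}}{N_i}+\frac{2^{N_i+2}N_i^2}{\tau_i^2}\,\eta_{i+1}\le\Big(\frac{\eta_i}{240}\Big)^2. \tag{2.2}$$
In particular, $\eta_{i+1}\le\eta_i^2/2\le\eta_i/2$.

Since $G$ is infinite, points have measure zero. So there are open sets $W_i$, $i\ge0$, with $0<|W_i|\le\eta_{i+1}$. Let $H=L^2(G)$, let $\lambda$ be the left regular representation, and define
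$$\phi_i(x)=|W_i|^{-1/2}\,1_{xW_i},\qquad k_i(x,y)=\langle\phi_i(x),\phi_i(y)\rangle\in[0,1].$$
The unit vector $\phi_i(x)$ depends continuously on $x$, and
$$\lambda_g\phi_i(x)=\phi_i(gx),\qquad \int_Gk_i(gx,y)\,dg=|W_i|\le\eta_{i+1}. \tag{2.3}$$

By compactness, there are finite Borel partitions $\mathcal P_1,\mathcal P_2,\dots$ of $G$, each refining the preceding one, such that $k_i(x,y)\ge1/2$ whenever $x$ and $y$ lie in one cell of $\mathcal P_i$. Every translate $\xi\mathcal P_i$, $\xi\in G$, has the same property. Put
$$\begin{aligned}
\rho_0(x,y)&=1-k_0(x,y)=\frac{|xW_0\,\triangle\,yW_0|}{2|W_0|},\\
\rho(x,y)&=\sum_{i\ge1}2^{-i}\,\big|\{\xi: x\text{ and }y\text{ lie in different cells of }\xi\mathcal P_i\}\big|.
\end{aligned} \tag{2.4}$$
The measure in the $i$th term equals $\frac12\sum_{I\in\mathcal P_i}|xI^{-1}\triangle\,yI^{-1}|$. Thus $\rho_0$ and $\rho$ are continuous left-invariant pseudometrics bounded by $1$.

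By a *tree* we mean a finite rooted tree in which every vertex is either a *leaf* or a *node* with a left and a right child, and every vertex carries an element of $G$. The element at a leaf $\omega$ is its *label* $\ell(\omega)$. The element at a node $v$ is its *frame* $\gamma(v)$. A vertex of depth $n$ has *weight* $2^{-n}$.

We write $a*_gb$ for the tree whose root has frame $g$ and whose two subtrees are $a$ and $b$. The tree $gA$ is obtained by multiplying all labels and frames of $A$ on the left by $g$.

A *move* is one of the following operations, performed at a vertex of weight $w$.

**(M1)** Replace the subtree at that vertex by one of the following rules, in either direction and for any $g\in G$, at cost $0$:
$$a\leftrightarrow a*_ga,\qquad a*_gb\leftrightarrow b*_ga,\qquad (a*_gb)*_g(a'*_gb')\leftrightarrow(a*_ga')*_g(b*_gb').$$

**(M2)** Change the label of a leaf from $x$ to $y$, at cost $w\rho_0(x,y)$.

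**(M3)** Change the frame of a node from $x$ to $y$, at cost $w\rho(x,y)$.

Let $d(A,B)$ be the infimum of the total costs of finite sequences of moves leading from $A$ to $B$.

**Lemma 2.2.** *There are a closed convex subset $C$ of a Banach space with $\operatorname{diam}C\le1$, a continuous isometric action of $G$ on $C$, and an equivariant map $J$ from the trees onto a dense subset of $C$, such that $\|JA-JB\|=d(A,B)$.*

*Proof.* The function $d$ is symmetric and $G$-invariant, and it satisfies the triangle inequality. A move in $a$ or $b$ can be performed inside $a*_gb$ at half the cost. So every operation $*_g$ satisfies (2.1). In particular,
$$d(a*_gb,c)=d(a*_gb,c*_gc)\le\tfrac12d(a,c)+\tfrac12d(b,c).$$
Since $\rho_0\le1$, induction on the number of nodes gives $d\le1$.

Identify trees at distance zero, and apply Lemma 2.1 with $\circ=*_e$. The closure $C$ of the image is closed under midpoints, hence convex. The action of $G$ extends to an isometric action on $C$.

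Changing the frames and labels of $A$ one at a time, we obtain
$$d(gA,A)\le\sum_v\rho(g\gamma(v),\gamma(v))+\sum_\omega\rho_0(g\ell(\omega),\ell(\omega)),$$
which tends to $0$ as $g\to e$. By density, $gx\to x$ for every $x\in C$. Joint continuity follows from $\|gx-hy\|\le\|x-y\|+\|h^{-1}gy-y\|$. □

It remains to bound $d$ from below. Let $\Omega_A$ be the set of leaves of $A$, with the weights as probabilities. Write $v\prec\omega$ if the leaf $\omega$ lies below the node $v$. The *Haar function* $h_v$ equals $1$ on the leaves of the left subtree at $v$, equals $-1$ on those of the right subtree, and vanishes elsewhere. These functions and the constant $1$ form an orthogonal basis of $L^2(\Omega_A)$.

A *link* from $A$ to $A'$ is a joint law of a pair $(\omega,\omega')\in\Omega_A\times\Omega_{A'}$ with the given marginals. It is *neutral* if, for every node $v$ of $A$, the function $\mathbb E[h_v(\omega)\mid\omega']$ is a linear combination of Haar functions of nodes of $A'$ with frame $\gamma(v)$. The zero combination is allowed.

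Each move gives a link by following a leaf through the move. For $a\to a*_ga$, a fair coin selects one of the two copies. For $a*_ga\to a$, the copy is forgotten. Every other move gives a weight-preserving bijection of the leaves.

The links of (M1) and (M2) are neutral, for the following reasons.

- Under $a\to a*_ga$, a Haar function inside $a$ becomes the sum of its two copies.
- Under $a*_ga\to a$, the Haar function of the top node becomes $0$. A Haar function inside either copy becomes half of the corresponding one in $a$.
- The second rule of (M1) changes the sign of one Haar function.
- In the third rule, the three displayed nodes have frame $g$. On both sides, their Haar functions span the mean-zero functions that are supported on the four subtrees and constant on each.

All other Haar functions, and their frames, are unaffected.

The link of a move (M3), in which $\omega'=\omega$, is called a *switch*. Its weight is the weight of its node. It *crosses* a set $\Sigma\subset G$ if exactly one of its two frames, the old and the new, belongs to $\Sigma$. It crosses a partition if it crosses one of the cells.

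A *route* from $A$ to $B$ is a sequence of trees $A=A_0,\dots,A_n=B$ joined by links, each of which is neutral or a switch. These links determine a Markov chain $(\omega_0,\dots,\omega_n)$, with law $\mathbb P$ and expectation $\mathbb E$. Functions on $\Omega_A$ are evaluated at $\omega_0$, and functions on $\Omega_B$ at $\omega_n$. We write $w(\Sigma)$ and $w(\mathcal P)$ for the total weight of the switches crossing a set $\Sigma$ or a partition $\mathcal P$.

The chain *meets* a switch if, just before that link, it is at a leaf below the node of the switch. The probability of this event is the weight of the switch.

Finally, to *damp* a switch at a node $v$ means to replace it by the following link between the same two trees. A leaf that is not below $v$ stays where it is. A leaf below $v$ stays with probability $1/2$. Otherwise it jumps to the opposite subtree at $v$, landing on each leaf there with probability proportional to its weight.

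This link is symmetric and has the correct marginals. It sends $h_v$ to $0$, halves the Haar functions strictly below $v$, and preserves the others. Hence a damped switch is neutral.

**Lemma 2.3.** *Consider a route from $A$ to $B$.*

*(a) Damp a collection of switches of total weight $w$, and let $\tilde{\mathbb E}$ refer to the resulting route. For every $\psi:\Omega_A\times\Omega_B\to[0,1]$ and every positive integer $N$,*
$$\mathbb E\psi\le\frac wN+2^N\,\tilde{\mathbb E}\psi. \tag{2.5}$$

*(b) Let $a$ be a combination of Haar functions of $A$ with frames in $\Sigma$, and let $b$ be a combination of Haar functions of $B$ with frames outside $\Sigma$, both with coefficients in $H$. Then*
$$|\mathbb E\langle a,b\rangle|\le2\,w(\Sigma)^{1/4}\min\{\|a\|_4\|b\|_2,\ \|a\|_2\|b\|_4\}. \tag{2.6}$$

*Proof.* (a) The number of selected switches met by the chain has mean $w$. So it exceeds $N$ with probability at most $w/N$. A trajectory that meets at most $N$ of them keeps at least the fraction $2^{-N}$ of its probability after damping. This proves (2.5).

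(b) Damp all switches crossing $\Sigma$. Each link of the new route maps the span of the Haar functions with frames in $\Sigma$ into the corresponding span of the next tree. By the Markov property, $\tilde{\mathbb E}[a\mid\omega_n]$ lies in that span for $B$. Hence $\tilde{\mathbb E}\langle a,b\rangle=0$.

Let $Z$ be the set of trajectories that meet one of these switches. The laws $\mathbb P$ and $\tilde{\mathbb P}$ agree outside $Z$. Therefore $\tilde{\mathbb P}(Z)=\mathbb P(Z)\le w(\Sigma)$, and
$$\mathbb E\langle a,b\rangle=\mathbb E[\langle a,b\rangle1_Z]-\tilde{\mathbb E}[\langle a,b\rangle1_Z].$$
The two laws have the same marginals at both ends. Hölder's inequality, applied to each term, gives (2.6). □

Let $f:\Omega_A\to H$ take values in the unit ball, and expand it as $f=\mathbb Ef+\sum_vc_vh_v$. For $\Sigma\subset G$ and $\omega\in\Omega_A$, put
$$f_\Sigma=\sum_{\gamma(v)\in\Sigma}c_vh_v,\qquad \nu_\omega=\sum_{v\prec\omega}\|c_v\|^2\,\delta_{\gamma(v)}. \tag{2.7}$$
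Thus $\nu$ is a random measure on $G$. It records the frames at which the value of $f$ is revealed on the way from the root to $\omega$. It satisfies
$$\mathbb E\,\nu(G)\le1,\qquad \mathbb E\,\nu(G)^2\le2. \tag{2.8}$$

Indeed, $\mathbb E\nu(G)$ is the variance of $f$. For $v\prec\omega$, let $s_v(\omega)$ be the part of $\nu_\omega(G)$ contributed by $v$ and the nodes below it. Its conditional mean given $v\prec\omega$ is the conditional variance of $f$, which is at most $1$. The second bound now follows from $\nu_\omega(G)^2\le2\sum_{v\prec\omega}\|c_v\|^2s_v(\omega)$.

For a function $f'$ from $\Omega_B$ to the unit ball of $H$, define $f'_\Sigma$ and $\nu'$ in the same way. Given a route from $A$ to $B$ and a finite partition $\mathcal P$ of $G$, put
$$\Gamma(\mathcal P)=\sum_{I\in\mathcal P}\mathbb E\langle f_I,f'_I\rangle.$$

**Lemma 2.4.** *Let $\mathcal R$ be a finite partition refining $\mathcal P$, and let $\tau>0$. Let $Z$ be the event that some $I\in\mathcal P$ satisfies both $\nu(I)>\tau$ and $\nu'(I)>\tau$. Then*
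$$|\Gamma(\mathcal P)-\Gamma(\mathcal R)|\le60\Big[\big(\tau\,w(\mathcal R)\big)^{1/4}+\mathbb P(Z)^{1/2}\Big]. \tag{2.9}$$

*Proof.* We begin with the standard decoupling identity. If $\sigma$ is averaged over all unions of cells of $\mathcal R$, then
$$\Gamma(\mathcal P)-\Gamma(\mathcal R)=4\operatorname*{Avg}_\sigma\sum_{I\in\mathcal P}\mathbb E\langle f_{I\cap\sigma},f'_{I\setminus\sigma}\rangle. \tag{2.10}$$
This holds because each ordered pair of distinct cells of $\mathcal R$ inside $I$ is selected with probability $1/4$. Fix $\sigma$, and write $a_I=f_{I\cap\sigma}$ and $b_I=f'_{I\setminus\sigma}$.

Let $v$ be a node of $A$ with frame in $I\in\mathcal P$. Add up $\|c_u\|^2$ over the nodes $u$ with frame in $I$ on the path from the root to $v$, including $v$. Call $v$ *light* if this sum is at most $\tau$, and *heavy* otherwise. Split $a_I=a_I^0+a_I^1$ into its light and heavy terms. Split $b_I=b_I^0+b_I^1$ likewise, using $B$ and $f'$.

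First, we estimate the products with a light factor. The terms of a Haar sum, grouped by depth, are martingale differences. Along any path, the squared norms of the coefficients of $a_I^0$ add up to at most $\min\{\tau,\nu(I)\}$. By Lemma 1.2 and (2.8),
$$\sum_I\|a_I^0\|_4^4\le81\tau\sum_I\mathbb E\,\nu(I)\le81\tau.$$
Orthogonality gives $\sum_I\|b_I\|_2^2\le1$.

A switch crosses at most two of the disjoint sets $I\cap\sigma$, and it can cross one only if it crosses $\mathcal R$. Thus $\sum_Iw(I\cap\sigma)\le2w(\mathcal R)$. Apply (2.6) with $\Sigma=I\cap\sigma$, and then Hölder's inequality to the sum over $I$. This gives
$$\sum_I|\mathbb E\langle a_I^0,b_I\rangle|\le6\big(2\tau\,w(\mathcal R)\big)^{1/4}. \tag{2.11}$$
The other alternative in (2.6) gives the same bound for $\sum_I|\mathbb E\langle a_I^1,b_I^0\rangle|$.

Second, we estimate the products of two heavy factors. The function $a_I^1$ vanishes unless $\nu(I)>\tau$, and $b_I^1$ vanishes unless $\nu'(I)>\tau$. So $\sum_I\langle a_I^1,b_I^1\rangle=0$ outside $Z$.

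Regard $\mathbf a=(a_I^1)_I$ and $\mathbf b=(b_I^1)_I$ as Haar sums with values in the Hilbert space $\bigoplus_IH$. Lemma 1.2 and (2.8) give $\|\mathbf a\|_4^4\le162$ and $\|\mathbf b\|_4^4\le162$. Hence
$$\Big|\sum_I\mathbb E\langle a_I^1,b_I^1\rangle\Big|\le\|\mathbf a\|_4\|\mathbf b\|_4\,\mathbb P(Z)^{1/2}\le9\sqrt2\;\mathbb P(Z)^{1/2}. \tag{2.12}$$

Insert these three bounds into (2.10). Since $48\cdot2^{1/4}<60$ and $36\sqrt2<60$, we obtain (2.9). □

For $j\ge1$, say that a route has *order $j$* if there is $\xi\in G$ such that
$$w(\xi\mathcal P_j)=0,\qquad w(\xi\mathcal P_i)\le2^i\quad\text{for all }i\ge1. \tag{2.13}$$
We identify $\Omega_{gA}$ with $\Omega_A$. The next lemma bounds covariances along such routes, uniformly in the sizes of the trees.

**Lemma 2.5.** *Let $A$ and $B$ be trees, let $j\ge1$, and let $f:\Omega_A\to H$ and $f':\Omega_B\to H$ take values in the unit ball. There is a measurable function $r:G\to[0,\infty]$ with $\int_Gr\,dg\le\eta_j$ such that*
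$$\big|\mathbb E\langle\lambda_gf,f'\rangle-\langle\lambda_g\mathbb Ef,\mathbb Ef'\rangle\big|\le r(g) \tag{2.14}$$
*for every $g\in G$ and every route of order $j$ from $gA$ to $B$.*

*Proof.* We fix $A$ and $B$ and use downward induction on $j$, for all pairs $f,f'$ at once. For a route from $gA$ to $B$, let $\Gamma$ be formed from $\lambda_gf$ and $f'$.

The left side of (2.14) is the absolute value of a covariance, so it is at most $1$. If (2.13) holds, then by (2.6) the components belonging to distinct cells of $\xi\mathcal P_j$ are uncorrelated. The left side of (2.14) is then $|\Gamma(\xi\mathcal P_j)|$.

First, we treat all large $j$. Let $m$ be the number of pairs $(v,v')$ consisting of a node of $A$ and a node of $B$. Define
$$D_n=\{g: k_n(g\gamma(v),\gamma(v'))\ge\tfrac12\text{ for some such pair}\}.$$
By (2.3), $|D_n|\le2m\eta_{n+1}\le m\eta_n^2$. If $g\notin D_n$, no cell of any $\xi\mathcal P_n$ contains both a frame of $gA$ and a frame of $B$, and so $\Gamma(\xi\mathcal P_n)=0$. Thus $r=1_{D_j}$ works whenever $m\eta_j\le1$.

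Next, suppose that the assertion holds for all indices greater than $j$. The set $D=\bigcap_{n\ge j}D_n$ is null. Take $g\notin D$ and a route from $gA$ to $B$ that satisfies (2.13). Since $\Gamma(\xi\mathcal P_n)=0$ for some $n\ge j$, telescoping and Lemma 2.4 give
$$|\Gamma(\xi\mathcal P_j)|\le60\sum_{i\ge j}\Big[(2^{i+1}\tau_i)^{1/4}+\mathbb P(Z_i)^{1/2}\Big], \tag{2.15}$$
where $Z_i$ is the event of Lemma 2.4 for $\xi\mathcal P_i$ and $\tau_i$.

Let $\nu$ and $\nu'$ be the measures (2.7) of $f$ on $A$ and of $f'$ on $B$. The measure of $\lambda_gf$ on $gA$ is the translate of $\nu$ by $g$. So $Z_i$ is the event that $\nu(g^{-1}I)>\tau_i$ and $\nu'(I)>\tau_i$ for some $I\in\xi\mathcal P_i$.

We detect $Z_i$ by a new pair of functions. Put
$$f_i(\omega)=\frac1{N_i}\int_G\phi_i\,d\nu_\omega\quad\text{if }\nu_\omega(G)\le N_i,\qquad f_i(\omega)=0\quad\text{otherwise},$$
and define $f_i'$ from $\nu'$ in the same way. These functions take values in the unit ball of $H$. They do not depend on $g$, on $\xi$, or on the route. Moreover, $\langle\lambda_gf_i,f_i'\rangle\ge0$ everywhere.

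Let $Z_i^0$ be the part of $Z_i$ on which $\nu(G)\le N_i$ and $\nu'(G)\le N_i$. By (2.8), $\mathbb P(Z_i\setminus Z_i^0)\le2/N_i$. On $Z_i^0$ we have
$$\langle\lambda_gf_i,f_i'\rangle=\frac1{N_i^2}\iint k_i(gx,y)\,d\nu(x)\,d\nu'(y)\ge\frac{\tau_i^2}{2N_i^2}. \tag{2.16}$$

Now damp all switches crossing $\xi\mathcal P_{i+1}$. Their total weight is at most $2^{i+1}$, and the resulting route has order $i+1$. Let $r_i$ be the function supplied by the induction hypothesis for the index $i+1$ and the pair $f_i,f_i'$. We apply (2.5) to the indicator of $Z_i^0$ with $N=N_i$, and then use (2.16). This yields $\mathbb P(Z_i)\le p_i(g)$, where
$$p_i(g)=\frac{2+2^{i+1}}{N_i}+\frac{2^{N_i+1}N_i^2}{\tau_i^2}\Big(\langle\lambda_g\mathbb Ef_i,\mathbb Ef_i'\rangle+r_i(g)\Big). \tag{2.17}$$

Each of $\mathbb Ef_i$ and $\mathbb Ef_i'$ is the integral of $\phi_i$ against a positive measure of mass at most $1$. By (2.3), the inner product in (2.17) has integral at most $\eta_{i+1}$ over $G$. So does $r_i$. Hence (2.2) gives $\int_Gp_i\,dg\le(\eta_i/240)^2$.

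Finally, define
$$r=1_D+60\sum_{i\ge j}\Big[(2^{i+1}\tau_i)^{1/4}+p_i^{1/2}\Big].$$
This function depends neither on $\xi$ nor on the route, and it satisfies (2.14). By (2.2) and the Cauchy–Schwarz inequality, $\int_Gr\,dg\le\sum_{i\ge j}\eta_i/2\le\eta_j$. □

**Theorem 2.6.** *Let $G$ be an infinite compact group and let $0<\varepsilon<1$. There are a Banach space, a nonempty closed convex subset $C$ with $\operatorname{diam}C\le1$, and a continuous isometric action of $G$ on $C$ such that*
$$\int_G\|gx-y\|\,dg\ge1-\varepsilon\qquad\text{for all }x,y\in C. \tag{2.18}$$
*In particular, every orbit has diameter at least $1-\varepsilon$, and there is no common fixed point.*

*Proof.* Take the action of Lemma 2.2. By density, it suffices to show that $\int_Gd(gA,B)\,dg\ge1-\varepsilon$ for all trees $A$ and $B$.

Put $f=\phi_0\circ\ell$ on $\Omega_A$ and $f'=\phi_0\circ\ell$ on $\Omega_B$. Let $r$ be given by Lemma 2.5 with $j=1$, and set
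$$p(g)=\frac2{N_0}+2^{N_0}\Big(\langle\lambda_g\mathbb Ef,\mathbb Ef'\rangle+r(g)\Big)\ge0.$$
By (2.3), $\int_Gp\,dg\le2/N_0+2^{N_0+1}\eta_1\le\varepsilon$. So it is enough to prove that
$$d(gA,B)\ge1-p(g)\qquad\text{for every }g\in G. \tag{2.19}$$

Consider a sequence of moves from $gA$ to $B$, of total cost $\kappa$, and the route that it defines. We must show that $\kappa\ge1-p(g)$, and we may assume that $\kappa<1$.

By (2.4), the moves (M3) have total cost
$$\int_G\sum_{i\ge1}2^{-i}\,w(\xi\mathcal P_i)\,d\xi<1.$$
Hence some $\xi$ satisfies $w(\xi\mathcal P_i)\le2^i$ for all $i$. The switches crossing $\xi\mathcal P_1$ have total weight at most $2$, and damping them produces a route of order $1$. Since $0\le\langle\lambda_gf,f'\rangle\le1$, the estimates (2.5) and (2.14) give
$$\mathbb E\langle\lambda_gf,f'\rangle\le p(g) \tag{2.20}$$
for the original route.

Along the original Markov chain, the label of the current leaf changes only when a move (M2) is performed at that leaf. The probability of being at that leaf is its weight. By the triangle inequality for $\rho_0$,
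$$\kappa\ge\mathbb E\,\rho_0\big(g\ell(\omega_0),\ell(\omega_n)\big)=1-\mathbb E\langle\lambda_gf,f'\rangle,$$
where $\ell(\omega_0)$ is the label in $A$. Together with (2.20), this proves (2.19). □

The positive half of the next theorem is a standard averaging argument.

**Theorem 2.7.** *A topological group $G$ is finite if and only if every continuous isometric action of $G$ on a nonempty closed convex subset of a Banach space has a common fixed point.*

*Proof.* Suppose that $G$ has $n$ elements and acts isometrically on $C$. For $x\in C$, put $\delta(x)=\max_g\|gx-x\|$ and $Mx=\frac1n\sum_ggx$. Then $\|Mx-x\|\le\delta(x)$, and for every $h\in G$,
$$\|hMx-Mx\|\le\frac1n\sum_g\|Mx-h^{-1}gx\|\le\frac1{n^2}\sum_{g,g'}\|g'x-gx\|\le\Big(1-\frac1n\Big)\delta(x).$$
So $\delta(M^kx)$ decreases geometrically, and $M^kx$ converges to a common fixed point.

Suppose now that $G$ is infinite. If $G$ is not precompact, Lemma 1.3 applies. Otherwise its completion is an infinite compact group, and we restrict the action of Theorem 2.6 to $G$. A point fixed by the dense subgroup $G$ would be fixed by the completion, which is impossible. □

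We now return to one-parameter semigroups.

**Corollary 2.8.** *Let $\beta_k>0$, $k\ge1$, and $\beta_k\to0$. There is a periodic nonexpansive semigroup on a nonempty bounded closed convex subset $C$ of $\mathcal C[0,1]$ such that*
$$k\int_0^{1/k}\|T(t)x-x\|\,dt\ge\beta_k\qquad\text{for all }x\in C,\ k\ge1. \tag{2.21}$$
*It has the following properties.*

*(i) $T(t)$ has a fixed point if and only if $t$ is rational. Thus (1.3) can be satisfied with $t_n=1/n$ and zero numerator, although $F=\emptyset$.*

*(ii) No sequence in $C$ satisfies $\|T(t)x_n-x_n\|\to0$ for almost every $t\ge0$.*

*(iii) If $k\beta_k\to\infty$, then $\limsup_{t\downarrow0}\|T(t)x-x\|/t=\infty$ for every $x\in C$.*

*Proof.* Apply Theorem 2.6 to $\mathbb R/\mathbb Z$ with $\varepsilon=1/2$, and denote the resulting action on $K\subset X$ by $S(t)$. The set $\{(2\beta_kx_k)_k:x_k\in K\}$ is bounded, closed and convex in $c_0(X)$. Define
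$$T(t)(2\beta_kx_k)_k=(2\beta_kS(kt)x_k)_k.$$
These maps form a periodic semigroup of isometries. Its orbits are continuous because the tails are uniformly small. The $k$th coordinate and (2.18) give (2.21).

Now take the smallest set that contains a chosen point and is closed under midpoints and under $T(t)$ for rational $t$. It is countable. Its closure $C$ is separable, convex and invariant under every $T(t)$. By the Banach–Mazur theorem, we may regard $C$ as a subset of $\mathcal C[0,1]$.

For rational $t$, the map $T(t)$ generates a finite group, and Theorem 2.7 gives a fixed point. For irrational $t$, a fixed point of $T(t)$ would be fixed by the whole circle, contrary to (2.21). This proves (i).

Assertion (ii) follows from (2.21) with $k=1$ and dominated convergence. For (iii), the estimate (2.21) provides $t\in(0,1/k]$ with $\|T(t)x-x\|/t\ge k\beta_k$. □

*Remark 2.9.* Theorem 2.6 fails for $\varepsilon=0$, since $\|gx-x\|$ is small near $g=e$.

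Nor can $C$ be weakly compact, as the classical argument of [9, 10] shows. In that case there would be a minimal nonempty closed convex invariant set $K\subset C$. Take $x\in K$, and put $s=\int_G\|gx-x\|\,dg$. Since $x$ is not fixed, $s<\max_g\|gx-x\|$. The set
$$\{z\in K:\|z-gx\|\le s\text{ for all }g\in G\}$$
is closed, convex and invariant. It contains $\int_Ggx\,dg$ but not $x$, which contradicts minimality.
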